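# How Far Can a Little Help Go? Minimax Rates for Distillation into Stable Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rawat et al. (2024) justify distillation from a small language model with a risk bound that assumes the student's loss is *stable*: no single token changes its conditional expectation by much. We determine the best excess risk attainable under this assumption. Our results concern finite classes with bounded loss, learners that output a member of the class, and sufficiently long sequences. They are tight up to constants, with no logarithmic gap. Consider $2^d$ students and $N\ge d$ sequences of length $T$, in the stability regime where the earlier rate is $\sqrt{d/(NT)}$. If the class contains the data distribution, the optimal rate is $d/(N\sqrt T)$. Standard pre-training attains it, and the soft labels of a perfect teacher cannot improve it. We give the full dependence on the approximation error and the teacher's error. We also show that unlimited queries to a teacher with per-token KL error $\beta$ are worth, in the minimax sense, a corpus of order $d/\beta$ tokens.

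## 1 Introduction

Pre-training a language model (LM) is expensive, and a smaller LM trained on similar data is often at hand. Rawat et al. (2024) proposed SALT, which uses such a model as a teacher for knowledge distillation (KD) early in training. They support it with a token-level generalization bound. Suppose the Doob martingale differences of the sequence loss are bounded by $C$ and have total variance $V$. For $2^d$ students and $N$ sequences, their bound has order

$$\sqrt{Vd/N}+Cd/N+\text{(teacher bias)}.$$

In their *robust* regime, $C$ and $V$ are of order $1/T$, so the bound decays with the token count $NT$. They argue that a teacher helps when the variance it removes outweighs the bias it adds. Comparing two upper bounds cannot settle whether either is tight, which leads to the following question:

> *What is the smallest excess risk that stability guarantees, and how much of it can a teacher remove?*

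We answer this question for finite classes with bounded loss. Our contributions are as follows.

(i) Under the assumptions of Rawat et al., we prove a faster excess risk bound for their estimator. In the well-specified case the variance term improves from $\sqrt{Vd/N}$ to $(\sqrt V+C+1/T)\,d/N$ (cf. Sec. 3.1).

(ii) In an explicit parameter range (R), we find the minimax risk over all learners that see the teacher's soft labels on the corpus. It has a term that no teacher reduces and a term that an accurate teacher removes. In the robust regime the first term dominates (cf. Sec. 3.2).

(iii) In the same range, we find the minimax risk when the teacher can be queried anywhere, as in sequence-level and on-policy KD. A teacher with KL error $\beta$ replaces $N$ by $\max\{N,\lceil d/(T\beta)\rceil\}$ (cf. Sec. 3.3).

The lower bounds come from a stable LM that spends about $\sqrt T$ tokens on each unknown bit it reveals (cf. Sec. 4). All minimax statements are worst-case, hold up to constants, and require the output to lie in the student class. They are therefore compatible with the constant-factor gains observed for SALT.

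## 2 Background

**Language modeling and KD.** The corpus consists of $N$ independent draws from a distribution $\mathcal D$ on $\mathcal V^T$, where $\mathcal V$ is finite. Write $\mathcal D_t$, $P_{\theta,t}$ and $Q_t$ for the next-token distributions given $\mathbf x_{<t}$ under the data, a student $\theta\in\Theta$, and the teacher. Any temperature is absorbed into $Q$. With $\mathsf{CE}$ denoting cross-entropy, define

$$\ell(\mathbf x;\theta)=-\frac1T\log P_\theta(\mathbf x),\qquad \ell^\omega(\mathbf x;\theta)=(1-\omega)\,\ell(\mathbf x;\theta)+\frac\omega T\sum_t\mathsf{CE}(Q_t,P_{\theta,t}),\quad\omega\in[0,1].$$

Let $\bar\ell$ denote $\ell^1$ for the *Bayes teacher* $Q=\mathcal D$. The risk is $R(\theta)=\mathbb E\ell=\mathbb E\bar\ell$, with minimizer $\theta^*$. The corpus averages of $\ell$ and $\ell^\omega$ are $R_N$ and $R_N^\omega$. Standard pre-training minimizes $R_N$.

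**Assumptions.** Throughout, $|\Theta|\le2^d$ for an integer $d\ge1$, and $r=d/N$. All student log-probabilities $\log P_{\theta,t}(v)$ lie in $[-M,0]$.

The *Doob differences* of a function $Z(\mathbf x)$ are $\xi_t=\mathbb E[Z|\mathbf x_{\le t}]-\mathbb E[Z|\mathbf x_{<t}]$. A family of functions is **$(C,V)$-stable** if there are constants $V_t$ with $\sum_tV_t\le V$ such that every member satisfies

$$|\xi_t|\le C\quad\text{and}\quad\mathbb E[\xi_t^2|\mathbf x_{<t}]\le V_t\qquad\text{almost surely.}$$

Bounded loss and stability of $\{\ell^\omega(\cdot;\theta)\}_\theta$ are Assumptions 3.1 and 3.4 of Rawat et al.

**Error measures.** The approximation error, the teacher's TV error and the teacher's KL error are, respectively,

$$\frac1T\mathrm{KL}(\mathcal D\|P_{\theta^*}),\qquad\frac1T\sum_t\mathbb E\,\mathrm{TV}(Q_t,\mathcal D_t),\qquad\frac1T\mathrm{KL}(\mathcal D\|Q).$$

We denote upper bounds on them by $\alpha$, $\epsilon$ and $\beta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M$.

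## 3 Theoretical analysis: How much can a teacher help?

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 3.1 A faster excess risk bound for KD

Put $B=\sqrt V+C+1/T$ and

$$\Psi^+(s)=\min\big\{\sqrt{Vs}+Cs,\ \ Bs+\sqrt{\alpha Bs}\big\}.$$

**Theorem 3.1.** *Suppose $\{\ell^\omega(\cdot;\theta)\}_\theta$ is $(C,V)$-stable, the approximation error is at most $\alpha$, and the teacher's TV error is at most $\epsilon$. There is a universal constant $K$ such that, with probability at least $1-\delta$, every minimizer $\hat\theta$ of $R_N^\omega$ satisfies*

$$R(\hat\theta)-R(\theta^*)\le K\,\Psi^+\!\Big(\frac{\log(|\Theta|/\delta)}N\Big)+6M\omega\epsilon .$$

The first branch of $\Psi^+$ is the excess risk counterpart of Theorem 3.5 of Rawat et al. The second branch is new. It holds because stability forces the variance of a loss difference to shrink with the KL errors of the two students.

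### 3.2 Minimax risk with soft labels

Fix $M\ge\log4$ and $\alpha\in[0,1]$. Call $(\Theta,\mathcal D)$ *admissible* if its approximation error is at most $\alpha$ and $\{\bar\ell(\cdot;\theta)\}_\theta$ is $(C,V)$-stable.

We impose stability on $\bar\ell$ so that $V$ already includes any variance reduction provided by a perfect teacher. In the robust regime this choice only affects constants. Indeed, $\ell-\bar\ell$ is a sum of martingale differences bounded by $M/T$, so if either family is $(C,V)$-stable, the other is $(C+M/T,\,2V+2M^2/T)$-stable.

A learner knows $\Theta$ and the numerical parameters, may randomize, and outputs some $\hat\theta\in\Theta$. Consider the minimax risk

$$\sup_\Theta\ \inf_{\hat\theta}\ \sup_{\mathcal D,Q}\ \mathbb E\,R(\hat\theta)-R(\theta^*)$$

over admissible pairs, under three kinds of access:

- $\mathfrak R_{\rm none}(N)$: the learner sees only the corpus.
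- $\mathfrak R_{\rm soft}(N,\epsilon)$: it also sees $Q_t$ at every corpus prefix, and the TV error is at most $\epsilon$.
- $\mathfrak R_{\rm query}(N,\beta)$: it sees the corpus and all of $Q$, and the KL error is at most $\beta$.

We work in the following range, where $h=\lceil d/N\rceil$ and $K_0$ is a large universal constant:

$$C\ge\frac5T,\qquad hC^2\le V\le\min\Big\{TC^2,\frac1h\Big\},\qquad K_0\,h\log^2(N+d)\le\min\{T,\,T^2V\}.\tag{R}$$

For the robust scaling $C=5/T$ and $V=25/T$, condition (R) reduces to $T\ge K_0h\log^2(N+d)$. Define

$$\Psi(r)=\min\Big\{\sqrt{Vr},\ \ \sqrt V\,r+\sqrt{\alpha\sqrt V\,r}\Big\},\qquad\Lambda(r)=\sqrt{\alpha r/T}.$$

**Theorem 3.2.** *Under (R), for every $\epsilon\in[0,1]$,*

$$\mathfrak R_{\rm none}(N)\asymp\Psi(r)+\Lambda(r),\qquad\mathfrak R_{\rm soft}(N,\epsilon)\asymp\Psi(r)+\min\{\epsilon,\Lambda(r)\}.$$

*The upper bounds are attained by minimizing $R_N^\omega$ with $\omega=0$ or $\omega=1$. The lower bound of order $\Psi(r)$ holds for a binary vocabulary and the Bayes teacher, on instances where $\{\ell^\omega(\cdot;\theta)\}_\theta$ is $(C,V)$-stable for all $\omega$ at once.*

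**Remark 3.3 (Tightness of the earlier rate).** We have $\Psi(r)/\sqrt{Vr}\asymp\min\{1,(r+\alpha/\sqrt V)^{1/2}\}$. Thus, under (R), the variance term $\sqrt{Vr}$ is optimal for excess risk exactly when $d\gtrsim N$ or $\alpha\gtrsim\sqrt V$. For the robust scaling, both minimax risks have order

$$\min\Big\{\sqrt{\frac d{NT}},\ \ \frac d{N\sqrt T}+\sqrt{\frac{\alpha d}{N\sqrt T}}\Big\}.$$

The fast rate has effective sample size $N\sqrt T$.

**Remark 3.4 (When soft labels help).** If $\alpha\le TV$, then $\Lambda\le\Psi$. Soft labels can therefore change the order of the risk only if $V\ll\alpha/T$ and $\epsilon\ll\sqrt{\alpha d/(NT)}$. The first condition asks for more stability than the robust scaling provides. The lower bound covers every schedule for $\omega$ and every data selection rule based on the soft labels.

### 3.3 Minimax risk with unlimited teacher queries

**Theorem 3.5.** *Let $\beta>0$ and $N'=\max\{N,\lceil d/(T\beta)\rceil\}$. If (R) holds with $N'$ in place of $N$, then*

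$$\mathfrak R_{\rm query}(N,\beta)\asymp\mathfrak R_{\rm none}(N')\asymp\Psi(d/N')+\Lambda(d/N').$$

Queries can thus reduce the term $\Psi$, which soft labels cannot, but only if $\beta\ll d/(NT)$. Under (R) we have $d/(NT)\le\Psi(r)$. So a teacher improves the minimax order only if its guaranteed KL error is already below the guarantee for standard pre-training.

## 4 A stable LM that hides its parameters

A natural hard instance names an index $i$ and then emits many tokens biased by an unknown bit $\theta_i$. This instance is not stable, because the last token of the index changes the expected loss by a large amount. We instead list several indices in advance and let a random walk choose among them gradually.

The vocabulary is $\{\pm1\}$. A *block* with integer parameters $m,k,w$ has three parts.

1. **Labels.** There are $m$ independent uniform labels $u_0,\dots,u_{m-1}\in\{\pm1\}^k$.
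2. **Walk.** There are $m^2$ uniform tokens, with partial sums $S_0=0,S_1,\dots,S_{m^2}$. Set
$$I=-\min_tS_t,\qquad X=S_{m^2}+I+1,\qquad Y=\min\{X,m\}\,\mathbf 1\{I<m\}.$$
If $I<m$, the label $u_I$ is *selected*.
3. **Window.** There are $wm$ further tokens, the first $wY$ of which form the *payload*.

Declare $dH\le2^k$ labels *active*, and identify them with pairs $(i,j)\in[d]\times[H]$. For $F:[d]\times[H]\to\{\pm1\}$, the distribution $\mathcal D_F$ consists of $h$ independent blocks, padded to length $T$. When an active label $(i,j)$ is selected, the payload tokens are independent with mean $F(i,j)/2$. All other tokens are uniform. The student $\theta\in\{\pm1\}^d$ is defined in the same way, with payload mean $\theta_i/2$. Its token losses are at most $\log4$.

The payload has expected length of order $m$, yet the next lemma shows that no label bit or walk step controls more than a constant amount of it.

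**Lemma 4.1.** *Let $f:\mathbb Z\to\mathbb R$ be nondecreasing, $1$-Lipschitz and zero on the nonpositive integers. For any function $a$ on labels, the Doob differences of $a(u_I)f(X)\mathbf 1\{I<m\}$ are at most $2\|a\|_\infty$ in absolute value. Moreover, $\mathbb EY\ge m/10$ for all sufficiently large $m$.*

## 5 Related work

**Risk bounds for next-token prediction.** The closest work is Rawat et al. (2024), whose framework we adopt and who prove only upper bounds. Without stability, Chen et al. (2025) show that learners restricted to the class can have per-token KL error $\Omega(1/N)$. Xu et al. (2026) give oracle inequalities with per-token remainder of order $\log|\Theta|/N$, together with lower bounds that include $\Omega(1/\sqrt N)$ under misspecification. Those rates do not improve with $T$. If outputs outside $\Theta$ are allowed, a progressive mixture of all students has expected excess risk at most $\log|\Theta|/(NT)$ (Yang and Barron, 1999; Catoni, 2004). Our restriction to a single student is therefore essential.

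**Theory of distillation.** Menon et al. (2021) and Dao et al. (2021) study the bias and variance of soft labels for single predictions. Xie et al. (2026) show that distillation removes label variance in generalized linear models, which is the role played by $\Lambda$ here. Zhao and Zhu (2023) obtain minimax rates over finite domains. Yao et al. (2026) prove a lower bound from unobserved prefixes with exact teacher probabilities. Our argument also relies on unobserved contexts. The additional difficulty is to make them costly while keeping every Doob difference small.

**Techniques.** Lemma A.1 adapts the stopping-time proof of the martingale John–Nirenberg inequality (Garsia, 1973). Turning it into a fast rate follows the Bernstein-condition method (Bartlett and Mendelson, 2006). The walk in Sec. 4 is a discrete relative of Walsh's (1978) diffusion on a star. Imitating label noise with an unknown deterministic function is an idea used by Ben-David and Urner (2014). The packing step in Appendix A.3 is a Fano-type argument.

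## 6 Conclusion

Within (R), we determined the minimax excess risk of stable finite classes with no teacher, with soft labels, and with teacher queries. Stability supports a faster rate than was known, but a weak teacher does not improve its order. A theory that explains the gains of SALT must therefore track constants, model the optimization, or use more about the teacher than its average error. The case of short sequences, where (R) fails, remains open.

# Appendix

## A Deferred proofs: upper bounds

Write $\hat{\mathbb E}$ for the corpus average. Let $\kappa=T\alpha$ and $g_\theta=T(R(\theta)-R(\theta^*))$, and define

$$W_\theta=\log\frac{\mathcal D(\mathbf x)}{P_\theta(\mathbf x)},\qquad\bar W_\theta=\sum_t\mathrm{KL}(\mathcal D_t\|P_{\theta,t})\ge0 .$$

Both have mean $\mathrm{KL}(\mathcal D\|P_\theta)\le g_\theta+\kappa$. We will use the inequality

$$z^2\le(2+z_+)\,\varphi(z),\qquad\varphi(z)=e^{-z}-1+z.\tag{1}$$

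For $z\le0$ this is Taylor's bound. For $z\ge0$ it is equivalent to $e^{-z}\ge(2-z)/(2+z)$, which follows from $\tanh(z/2)\le z/2$. Note that $\mathbb Ee^{-W}\le1$ implies $\mathbb E\varphi(W)\le\mathbb EW$.

### A.1 Proof of Theorem 3.1

For $b>0$, let $\psi(z)=z^2$ if $|z|\le b$, and $\psi(z)=2b|z|-b^2$ otherwise. This function is even and convex, and $\psi(2z)\le4\psi(z)$. Hence $\psi(y+z)\le2\psi(y)+2\psi(z)$. Also $\psi(z)\le\min\{z^2,2b|z|\}$.

**Lemma A.1.** *If $Z$ is $(c,v)$-stable, $b\ge c+2\sqrt v$ and $|\lambda|\le1/(2b)$, then*

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le180\,\lambda^2\,\mathbb E\psi(Z).$$

*Proof.* Let $U_t=\mathbb E[Z|\mathbf x_{\le t}]-\mathbb EZ$, $U=U_T$ and $U^*=\max_t|U_t|$. At the first time $\tau$ when $|U_\tau|>a\ge0$, we have $|U_\tau|\le a+c$. By Kolmogorov's inequality, the martingale later moves by more than $2\sqrt v$ with conditional probability at most $1/4$. Therefore

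$$\mathbb P(U^*>a+b)\le\tfrac14\,\mathbb P(U^*>a).$$

Doob's inequality for the submartingale $\psi(U_t)$ gives $\mathbb P(U^*>b)\le\mathbb E\psi(U)/b^2$. So $\mathbb P(|U|>jb)\le4^{1-j}\,\mathbb E\psi(U)/b^2$ for $j\ge1$. Since $e^{|\lambda|b}\le2$,

$$\mathbb E\big[U^2e^{|\lambda U|}\big]\le\Big(2+\sum_{j\ge1}(j+1)^2\,2^{j+1}4^{1-j}\Big)\mathbb E\psi(U)=90\,\mathbb E\psi(U).$$

By Jensen's inequality, $\mathbb E\psi(U)\le2\mathbb E\psi(Z)+2\psi(\mathbb EZ)\le4\mathbb E\psi(Z)$. The bound $e^u\le1+u+u^2e^{|u|}/2$ finishes the proof. ∎

We now show that, with $s=\log(|\Theta|/\delta)/N$ and probability at least $1-\delta$, all $\theta$ satisfy

$$\tfrac12g_\theta-\hat{\mathbb E}Z_\theta\le\tfrac K2\,T\Psi^+(s)+3M\omega T\epsilon,\qquad Z_\theta:=T\big(\ell^\omega(\cdot;\theta)-\ell^\omega(\cdot;\theta^*)\big).\tag{2}$$

This proves the theorem, because $\hat{\mathbb E}Z_{\hat\theta}\le0$.

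The variable $Z_\theta$ is $(2TC,4T^2V)$-stable, so Lemma A.1 applies with $b=4TB\ge1$. With $W_\theta^\omega=(1-\omega)W_\theta+\omega\bar W_\theta$, we have

$$Z_\theta=W^\omega_\theta-W^\omega_{\theta^*}+\omega E_\theta,\qquad E_\theta=\sum_{t,v}(Q_t-\mathcal D_t)(v)\log\frac{P_{\theta^*,t}(v)}{P_{\theta,t}(v)}.\tag{3}$$

Here $|E_\theta|\le2M\sum_t\mathrm{TV}(Q_t,\mathcal D_t)$. Put $e_0=2M\omega T\epsilon$, so that $\mathbb E|\omega E_\theta|\le e_0$ and $\mathbb EZ_\theta\ge g_\theta-e_0$.

Since $(2+z_+)\psi(z)\le(2+2b)z^2$, inequality (1) gives $\psi\le4b\varphi$. Thus $\mathbb E\psi(W_\theta)\le4b(g_\theta+\kappa)$. The same bound holds for $\bar W_\theta$ because it is nonnegative, and then for $W_\theta^\omega$ by convexity. By (3),

$$\mathbb E\psi(Z_\theta)\le16b\,(g_\theta+2\kappa+e_0).$$

Take $\lambda=\eta/(2880b)$ with $0<\eta\le1/2$. Lemma A.1, Chernoff's bound and a union bound give, with probability at least $1-\delta$ and for all $\theta$,

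$$g_\theta-e_0-\hat{\mathbb E}Z_\theta\le\eta\,(g_\theta+2\kappa+e_0)+2880\,bs/\eta .$$

Choosing $\eta=\min\{1/2,\sqrt{bs/\kappa}\}$ proves (2) with the second branch of $\Psi^+$.

For the first branch, apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to each Doob difference. This gives $\log\mathbb Ee^{-\lambda(Z_\theta-\mathbb EZ_\theta)}\le4T^2V\lambda^2$ for $0<\lambda\le1/(2TC)$. The same union bound yields $g_\theta-e_0-\hat{\mathbb E}Z_\theta\le4T^2V\lambda+s/\lambda$, and we optimize over $\lambda$. Which branch is smaller does not depend on the corpus, so (2) follows. ∎

### A.2 Upper bounds in Theorem 3.2

Let $\bar Z_\theta=\bar W_\theta-\bar W_{\theta^*}$, $Z^0_\theta=W_\theta-W_{\theta^*}$ and $\mathcal E(r)=\Psi^+(r)+\Lambda(r)+r/T$. The functions $\Psi^+$ and $\mathcal E$ are nondecreasing. Multiplying their argument by $a\ge1$ multiplies their value by at most $a$.

**Lemma A.2.** *For every admissible pair, without assuming (R) or $\alpha\le1$,*

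$$\text{(a)}\ \ \mathbb E\max_\theta\big[\tfrac12g_\theta-\hat{\mathbb E}\bar Z_\theta\big]\lesssim T\Psi^+(r),\qquad\text{(b)}\ \ \mathbb E\max_\theta\big[\tfrac14g_\theta-\hat{\mathbb E}Z^0_\theta\big]\lesssim T\mathcal E(r).$$

*Proof.* Both maxima are nonnegative, as $\theta=\theta^*$ shows. For (a), apply (2) with $Q=\mathcal D$ and $\omega=1$. Then integrate the tail, using $s\le r(1+\log(1/\delta))$.

For (b), let $y_{\theta,t}=\log(\mathcal D_t/P_{\theta,t})(x_t)\le M$. By (1),

$$\mathbb E[y_{\theta,t}^2|\mathbf x_{<t}]\le(2+M)\,\mathrm{KL}(\mathcal D_t\|P_{\theta,t}).$$

So $Z^0_\theta-\bar Z_\theta$ is a sum of martingale differences bounded by $2M$, whose conditional variances add up to at most $(4+2M)(\bar Z_\theta+2\bar W_{\theta^*})$. Take $\lambda=\eta/(4+2M)$ with $0<\eta\le1/2$. The exponential supermartingale gives

$$\mathbb E\exp\Big(\lambda\big[\bar Z_\theta-Z_\theta^0-\eta(\bar Z_\theta+2\bar W_{\theta^*})\big]\Big)\le1 .$$

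Multiply over the $N$ sequences, sum over $\theta$, and apply Jensen's inequality:

$$\mathbb E\max_\theta\big[(1-\eta)\hat{\mathbb E}\bar Z_\theta-\hat{\mathbb E}Z^0_\theta\big]\le2\eta\kappa+(4+2M)\,r/\eta .$$

Add $1-\eta$ times (a), and choose $\eta=\min\{1/2,\sqrt{r/\kappa}\}$. ∎

Under (R), we have $B\le3\sqrt V$ and $r/T\le Cr\le\Psi(r)$. Hence $\Psi^+(r)\asymp\Psi(r)$ and $\mathcal E(r)\asymp\Psi(r)+\Lambda(r)$.

Standard pre-training has $\hat{\mathbb E}Z^0_{\hat\theta}\le0$, so its expected excess risk is $\lesssim\Psi+\Lambda$ by (b). By (3), a minimizer of $R^1_N$ has $\hat{\mathbb E}\bar Z_{\hat\theta}\le2M\,\hat{\mathbb E}\sum_t\mathrm{TV}(Q_t,\mathcal D_t)$. Its expected excess risk is therefore $\lesssim\Psi+\epsilon$ by (a). ∎

### A.3 Upper bound in Theorem 3.5

If $N'=N$, ignore the teacher. Otherwise put $\mu=T\beta$ and $r'=d/N'$, so that $r'\le\mu\le2r'$.

Let $\mathcal P$ be the set of all $\mathcal D'$ such that $(\Theta,\mathcal D')$ is admissible and $\mathrm{KL}(\mathcal D'\|Q)\le\mu$. The learner knows $\mathcal P$, which contains $\mathcal D$. Fix a best student for each member. Let $\Gamma(\mathcal D',\mathcal D'')\ge0$ be the excess risk under $\mathcal D'$ of the best student for $\mathcal D''$. Set

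$$n=\max\{1,\lfloor1/(6\mu)\rfloor\},\qquad J=\lfloor e^{4n\mu}\rfloor+1 .$$

Then $\lceil\log_2J\rceil/n\lesssim\mu$, and $J=2$ when $\mu\le1/6$.

Take any $\mathcal D^1,\dots,\mathcal D^J\in\mathcal P$, with best students $\theta_1,\dots,\theta_J$. For a corpus of $n$ sequences, define the events

$$\mathcal A_i=\big\{R_n(\theta_j)-R_n(\theta_i)\ge\tfrac14\Gamma(\mathcal D^i,\mathcal D^j)-\rho\ \text{ for all }j\big\}.$$

Apply Lemma A.2(b) to the class $\{\theta_1,\dots,\theta_J\}$, followed by Markov's inequality. This gives a value $\rho\lesssim\mathcal E(r')$, depending only on the parameters, for which each $\mathcal A_i$ has probability at least $7/8$ under $\mathcal D^i$.

Say that two distributions *conflict* if $\Gamma(\mathcal D',\mathcal D'')+\Gamma(\mathcal D'',\mathcal D')>8\rho$. Suppose the $\mathcal D^i$ conflict pairwise. Adding the defining inequalities shows that the $\mathcal A_i$ are disjoint, so one of them has probability at most $1/J$ under $Q^{\otimes n}$. The binary entropy of $1/8$ is below $0.38$, so data processing gives

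$$n\mu\ge\tfrac78\log J-0.38\ge\tfrac14\log J .$$

This contradicts the choice of $J$.

Hence a maximal pairwise conflicting family has fewer than $J$ members. Let $\Theta_Q$ be the set of their best students. By maximality, $\Theta_Q$ contains a student with excess risk at most $8\rho$ under $\mathcal D$.

If $\mu\le1/6$, output the only element of $\Theta_Q$. Otherwise, run standard pre-training over $\Theta_Q$. This class has approximation error at most $\alpha+8\rho$, and $\lceil\log_2J\rceil/N\lesssim r'$. By Lemma A.2(b), the total expected excess risk is

$$\lesssim\rho+\sqrt{Vr'}+Cr'+\sqrt{(\alpha+8\rho)r'/T}+r'/T\ \lesssim\ \Psi(r')+\Lambda(r').$$

The last step uses (R) and $r'>1/12$, which gives $\sqrt{Vr'}\lesssim\Psi(r')$. ∎

## B Deferred proofs: lower bounds

Let $\gamma=\frac12\log3$. A student with mean $\theta_i/2$ incurs loss $\log(4/\sqrt3)-\gamma\theta_ix$ on the token $x$.

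We use Assouad's lemma in the following form (Tsybakov, 2009, Ch. 2). Suppose instances are indexed by $\tau\in\{\pm1\}^d$, and the excess risk of $\theta$ is $a\cdot\#\{i:\theta_i\ne\tau_i\}$. If the observation laws of neighboring instances have KL divergence at most $1/2$, then the minimax risk is at least $ad/4$.

### B.1 Proof of Lemma 4.1

Let $p_s(i)=\mathbb P(S_s=i)$. For $y\ge0$, define

$$G_s(y)=\mathbb E\big[f(S_s+y+1)\,\mathbf 1\{\min_{t\le s}S_t=-y\}\big].$$

By the reflection principle,

$$G_s(y)=\sum_{x\ge1}f(x)\big[p_s(y+x-1)-p_s(y+x+1)\big]=\sum_{i\ge0}\big[f(i+1)-f(i-1)\big]\,p_s(y+i).\tag{4}$$

The coefficients lie in $[0,2]$, and the first is at most $1$. So $0\le G_s(y)\le p_s(y)+2\mathbb P(S_s>y)\le1$. Also $G_s(y+2)\le G_s(y)$, because $p_s(i+2)\le p_s(i)$ for $i\ge0$.

*Label bits.* Given the labels, the expectation is $\sum_{j<m}a(u_j)G_{m^2}(j)$. Flipping one bit changes it by at most $2\|a\|_\infty$.

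*Walk steps.* Suppose the walk is at $S$ with running minimum $-i$, and $s$ steps will remain after the next one. Condition on the next step being $\pm1$. The conditional mean of $f(X)\mathbf 1\{I=j\}$ is then

$$0\quad(j<i),\qquad\bar G_s(S+i+1\pm1)\quad(j=i),\qquad G_s(S+j\pm1)\quad(j>i).$$

Here $\bar G_s(x)$ is the mean of $f$ after $s$ steps of a walk started at $x$ and absorbed at $0$. Two absorbed walks driven by the same steps stay ordered, and both are martingales. Thus $0\le\bar G_s(x+2)-\bar G_s(x)\le2$.

For $j>i$, the differences all have the same sign. They telescope to a total of at most $2$. So the two conditional expectations differ by at most $4\|a\|_\infty$, and the Doob difference is half of their difference.

*Mean of $Y$.* For $f(x)=\min\{x_+,m\}$, formula (4) gives $G_{m^2}(j)\ge\mathbb P(j\le S_{m^2}\le j+m)$. A standard Gaussian gives mass greater than $0.13$ to $[y,y+1]$ for every $y\in[0,1]$. By the central limit theorem, $G_{m^2}(j)\ge1/10$ for all $j<m$ once $m$ is large. Summing over $j$ completes the proof. ∎

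### B.2 The term $\Psi$ in Theorem 3.2

**Parameters.** Let $C_0=\max\{5/T,\sqrt{V/T}\}\le C$ and $n_0=V/C_0^2=\min\{T,T^2V/25\}$. Use the construction of Sec. 4 with

$$w=\lfloor TC_0/5\rfloor,\qquad m=\big\lfloor\tfrac12\sqrt{n_0/h}\big\rfloor,\qquad12Nh\le2^k<24Nh .$$

Since $Nh\le N+d$, condition (R) ensures that $k\le m$ and that $m$ is large. Moreover,

$$wm\asymp T\sqrt{V/h}.\tag{5}$$

The blocks fit into $T$ tokens, since $2hm^2\le T/2$ and $hwm\le\frac T2\sqrt{hV}\le T/2$.

**Stability.** Suppose a loss, multiplied by $T$, has Doob differences at most $5w$ on labels and walks, at most $1$ on windows, and $0$ on padding. Then it is $(C,V)$-stable, because $5w\le TC$ and

$$h\big(2m^2(5w)^2+wm\big)\le3hm^2T^2C_0^2\le T^2V.\tag{6}$$

Under $\mathcal D_F$,

$$T\bar\ell=T\log2+\sum_{\rm blocks}wY\,a_\theta(u_I),\qquad a_\theta(i,j)=\log\tfrac2{\sqrt3}-\tfrac\gamma2\,\theta_iF(i,j),\tag{7}$$

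where $a_\theta=0$ on inactive labels. Since $\|a_\theta\|_\infty\le1/2$, Lemma 4.1 bounds the differences on labels and walks by $w$. The loss $T\ell$ has the same differences there, and differences at most $\frac34\log3<1$ on windows. Hence every $\ell^\omega$ with the Bayes teacher is $(C,V)$-stable.

**Approximation error.** Let $H$ be the largest odd integer not exceeding

$$H_0=\min\{h/r,\ 1+\kappa/(wmr)\}.$$

Then $H\ge H_0/3$ and $dH\le2^k$. Each label accounts for $\pi=hw2^{-k}\,\mathbb EY$ payload tokens per sequence on average, and

$$\frac{wm}{240N}\le\pi\le\frac{wm}{12N}.$$

A payload token with the wrong sign costs $\gamma$ in KL divergence. With $F_i=\sum_jF(i,j)$, this gives

$$\mathrm{KL}(\mathcal D_F\|P_\theta)=\frac{\gamma\pi}2\sum_i(H-\theta_iF_i).$$

Since $H$ is odd, $|F_i|\ge1$. The minimum over $\theta$ is therefore at most $wmr(H-1)\le\kappa$, and every $\mathcal D_F$ is admissible.

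**Risk.** Draw $F$ uniformly. The set of labels selected in the corpus is independent of $F$. The corpus and the Bayes teacher's soft labels depend on $F$ only through its values on this set. Each label belongs to the set with probability at most $Nh2^{-k}\le1/12$. For any learner,

$$\mathbb E[\hat\theta_iF_i]\le\mathbb E\Big|\sum_{j:\,(i,j)\text{ selected}}F(i,j)\Big|\le\sqrt{H/12}.$$

By Hölder's inequality, $\mathbb E|F_i|\ge(\mathbb EF_i^2)^{3/2}/(\mathbb EF_i^4)^{1/2}\ge\sqrt{H/3}$. Therefore

$$\mathbb Eg_{\hat\theta}=\frac{\gamma\pi}2\sum_i\mathbb E\big[|F_i|-\hat\theta_iF_i\big]\gtrsim wmr\sqrt H.\tag{8}$$

The right side has order $\min\{wm\sqrt{hr},\ wmr+\sqrt{\kappa wmr}\}$. By (5), this is $\gtrsim T\Psi(r)$: if $r\le1$ then $h=1$, and if $r>1$ then $wmr\asymp T\sqrt{Vr}$. ∎

### B.3 The term $\min\{\epsilon,\Lambda\}$ in Theorem 3.2

We may assume $\kappa>T^2V$, since otherwise $\Lambda\le\Psi$. Let $d'=2^{q-1}$ be the largest power of two not exceeding $d$. By (R), $rq^2\le T^2V<\kappa$ and $2q\le\kappa$.

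A sequence consists of $\lfloor\kappa/(2q)\rfloor$ independent segments, followed by uniform padding. Each segment has $q-1$ uniform bits naming an index $i\in[d']$, followed by $q$ independent payload tokens. These have mean $\Delta\tau_i$ under the data and mean $\theta_i/2$ under the student, where $\tau,\theta\in\{\pm1\}^{d'}$. Students are uniform elsewhere, and the teacher is uniform everywhere.

The number of payload tokens is $L\in[\kappa/4,\kappa/2]$, so the segments fit. Set

$$\Delta=\min\big\{T\epsilon/L,\ \tfrac14\sqrt{r/L}\big\},$$

and note that $\Delta q\le1/2$.

The teacher's TV error is $L\Delta/(2T)\le\epsilon$. The student $\theta=\tau$ has sequence KL error at most $L\le\kappa$. The Doob differences of $T\bar\ell$ vanish except on the index bits, of which there are at most $L$. On those bits they are bounded by $\Delta q\le TC$, and $L(\Delta q)^2\le rq^2\le T^2V$. So the instance is admissible.

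Flipping one $\tau_i$ changes the law of the corpus by a KL divergence of

$$\frac{NL}{d'}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3NL\Delta^2}{d'}\le\frac38 .$$

The teacher does not depend on $\tau$, and each wrong coordinate adds $2\gamma\Delta L/d'$ to $g_\theta$. Assouad's lemma gives risk $\gtrsim\Delta L/T\gtrsim\min\{\epsilon,\Lambda\}$.

Together with B.2, this proves the lower bound on $\mathfrak R_{\rm soft}$. Since $\mathfrak R_{\rm none}(N)\ge\mathfrak R_{\rm soft}(N,1)$ and $\Lambda\le1$, it also proves the lower bound on $\mathfrak R_{\rm none}$. ∎

### B.4 Lower bound in Theorem 3.5

More data cannot hurt, so take $N=N'$. Then $r\le T\beta$. It suffices to give hard families whose members all satisfy $\mathrm{KL}(\mathcal D\|Q)\le r$ for a single teacher $Q$. Queries to that teacher reveal nothing about the instance.

**The term $\Lambda$.** When $\kappa>T^2V$, use B.3 with $\epsilon=1$. The uniform teacher has $\mathrm{KL}(\mathcal D\|Q)\le L\Delta^2\le r$. Otherwise $\Lambda\le\Psi$.

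**The term $\Psi$ when $r>1$ or $\kappa<2wmr$.** In this case $wmr\gtrsim T\Psi$. Use B.2 with $H=1$, and let $Q$ draw a fresh uniform payload sign in every block. Then $Q(\mathbf x)\ge2^{-\nu(\mathbf x)}\mathcal D_F(\mathbf x)$, where $\nu$ counts the blocks that select an active label. So $\mathrm{KL}(\mathcal D_F\|Q)\le hd2^{-k}\le r$, and (8) gives the bound.

**The term $\Psi$ when $r\le1$ and $\kappa\ge2wmr$.** Use the parameters of B.2, now with a single block. Let $H$ be the largest even integer not exceeding $\min\{2/r,\kappa/(wmr)\}$, so that $dH\le2^k$. Fix $F(i,j)=(-1)^j$, the teacher $Q=\mathcal D_F$, and $\Delta=1/(2\sqrt H)$. For $\tau\in\{\pm1\}^d$, define

$$\mathcal D^\tau(\mathbf x)=Q(\mathbf x)\big(1+\Delta\zeta_\tau(\mathbf x)\big).$$

Here $\zeta_\tau=\tau_iF(i,j)Y/m$ if the active label $(i,j)$ is selected, and $\zeta_\tau=0$ otherwise. This is a distribution, since $|\zeta_\tau|\le1$ and $\mathbb E_Q\zeta_\tau=0$. The conditional law of the window is unchanged, so (7) still holds.

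*Divergences.* Bounding KL by the $\chi^2$-divergence gives, for neighbors $\tau$ and $\tau'$,

$$\mathrm{KL}(\mathcal D^\tau\|Q)\le\Delta^2dH2^{-k}\le\frac r{48},\qquad N\,\mathrm{KL}(\mathcal D^\tau\|\mathcal D^{\tau'})\le8N\Delta^2H2^{-k}\le\frac16 .$$

By the chain rule, every student satisfies

$$\mathrm{KL}(\mathcal D^\tau\|P_\theta)\le\frac r{48}+\tfrac32\gamma wm\,dH2^{-k}\le wmrH\le\kappa .$$

*Stability.* Put $\Phi=Ya_\theta(u_I)$. Under $\mathcal D^\tau$, its Doob martingale is $A_t/A_t'$, where

$$A_t=\mathbb E_Q[\Phi+\Delta\Phi\zeta_\tau\,|\,\mathbf x_{\le t}],\qquad A'_t=1+\Delta\,\mathbb E_Q[\zeta_\tau\,|\,\mathbf x_{\le t}]\ge\tfrac12 .$$

Under $Q$, Lemma 4.1 bounds the Doob differences of $\Phi$, $\zeta_\tau$ and $\Phi\zeta_\tau$ by $1$, $2/m$ and $2$, respectively. For the last bound, take $f(x)=\min\{x_+,m\}^2/(2m)$. Since $|A_{t-1}/A'_{t-1}|\le m/2$,

$$\Big|\frac{A_t}{A'_t}-\frac{A_{t-1}}{A'_{t-1}}\Big|\le\frac{|A_t-A_{t-1}|+\frac m2|A'_t-A'_{t-1}|}{A'_t}\le2\Big(2+\frac12\Big)=5 .$$

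By (6), the instance is admissible.

*Risk.* The rows of $F$ sum to zero. By (7), each coordinate with $\theta_i\ne\tau_i$ therefore adds

$$\gamma w\Delta H2^{-k}\,\mathbb E_Q[Y^2]/m\ \gtrsim\ wm\sqrt H/N$$

to $g_\theta$, where we used $\mathbb E_Q[Y^2]\ge m^2/100$. Assouad's lemma and (5) give, for the worst $\tau$,

$$\mathbb Eg_{\hat\theta}\gtrsim wmr\sqrt H\asymp\min\big\{wm\sqrt r,\ \sqrt{\kappa wmr}\big\}\gtrsim T\Psi(r).\qquad∎$$
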